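\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ex}{\mathbb E}
\newcommand{\gP}{\mathsf P}
\newcommand{\gQ}{\mathsf Q}
\newcommand{\en}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\Pout}{P_{\rm out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Through a Gaussian Window: The Chernoff Exponent of Large MIMO Outage under Arbitrary I.I.D.\ Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Coulomb gas method gives the outage exponent of a large MIMO channel under Rayleigh fading, where the joint eigenvalue density is known. Here the Laplace transform of the mutual information, at positive arguments proportional to the antenna number $N$, is evaluated to exponential order $N^2$ for \emph{every} i.i.d.\ fading law, with isotropic Gaussian input and any fixed signal to noise ratio. No symmetry, density, moment or smallness assumption is made. The exponent is a finite-dimensional maximum. The fading enters only through its integrals against translated Gaussian functions, and the rest is determined by Gaussian channels. For real-valued fading, including random signs, the Rayleigh Coulomb gas energy suffices. The Legendre transform bounds the outage probability at every rate. It is the exact outage exponent inside every interval of rates that the slope of the Laplace exponent sweeps continuously. At rates skipped by a jump of the slope, only the bound is proved. For Nakagami-$m$ fading with $m>1$, the optimal Gaussian function is centered at small arguments and leaves the origin at large ones.
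\end{abstract}

\section{Introduction}

Antenna arrays multiply the throughput of a wireless link \cite{Telatar}, but under slow fading that throughput is random. Consider $N$ transmit antennas, $M$ receive antennas, a receiver that knows the channel, and an isotropic Gaussian input. At signal to noise ratio $\rho$ the mutual information is
\begin{equation}
I_N=\log\det(I+tH^\dagger H),\qquad t=\rho/N,
\end{equation}
where the entries of the $M\times N$ matrix $H$ are independent with a common law $\nu$ on $\CC$. We let $N\to\infty$ with $M\ge N$ and $M/N\to\beta<\infty$; the case $M<N$ follows by transposition. The quantity of interest is the outage probability $\Pout(r)=\mathbb P(I_N\le Nr)$.

Two classical approximations allow non-Gaussian fading. The central limit theorem for $I_N$ involves the fourth cumulant of $\nu$ \cite{HLN,LLP}, and it describes rates within $O(1/N)$ of the ergodic one. The diversity--multiplexing tradeoff \cite{ZT,Zhao} describes the tail, but only as $\rho\to\infty$ with $N$ fixed.

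For Rayleigh fading, Kazakopoulos, Mertikopoulos, Moustakas and Caire \cite{KMMC} filled in the region between these limits. They computed the exponent of $\Pout$ on the scale $N^2$ by minimizing the Coulomb gas energy
\begin{equation}\label{energy}
\en[\mu]=\int x\,d\mu+\cS[\mu],\qquad
\cS[\mu]=-(\beta-1)\int\log x\,d\mu-\iint\log|x-y|\,d\mu\,d\mu
\end{equation}
under a rate constraint. The underlying large deviation principle is due to Hiai and Petz \cite{HP}, and finite-$N$ refinements appear in \cite{CM}. The method needs a channel density that depends only on the eigenvalues of $H^\dagger H$. Among i.i.d.\ channels, only Rayleigh fading has one.

For other laws much less is available. Concentration gives bounds of order $e^{-cN^2}$ for bounded or log-Sobolev entries \cite{GZ}. Exact rates are known at slower speeds for tails heavier than Gaussian \cite{BC,Groux}. For Wigner matrices, limiting cumulants of all orders are computed in \cite{MM}, and a formal large deviation principle appears in \cite{Formal}. Expansions about the typical behavior cannot be expected to give the whole answer. A matrix of random signs has rank one with probability at least $2^{-MN}$, whereas the Coulomb gas exponent diverges as $r\to0$.

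In this paper we evaluate, for every probability law $\nu$ and all $\rho,\kappa>0$, the limit
\begin{equation}\label{fdef}
f_\nu(\kappa)=\lim_{N\to\infty}\frac1{MN}\log\ex\, e^{-sI_N},\qquad s=\lceil\kappa N\rceil .
\end{equation}
We prove that it exists and equals
\begin{equation}\label{intro}
f_\nu(\kappa)=\max_{a,\,\Theta}\Big\{\log\int e^{-\Theta(h-a)}\,\nu(dh)-\Xi(\Theta)\Big\}.
\end{equation}
Here $a\in\CC$, $\Theta$ is a nonnegative quadratic form on $\CC=\RR^2$, and $\Xi$ does not depend on $\nu$. This is the exact exponent of the Chernoff bound on $\Pout$. It also gives the exponent of $\Pout$ itself, apart from rates that $f_\nu'$ jumps over and the endpoint cases described in Theorem~\ref{thm:out}.

Several tools come from elsewhere. Our use of H\"older's inequality is modeled on chessboard estimates \cite{FILS} and graph norms \cite{Hatami}. Conditioning on a weak Gaussian observation comes from stochastic localization \cite{Eldan,EM}. Gaussian cavity fields are the basic ansatz of \cite{OW}. A central limit theorem for inner products of independent log-concave vectors is studied in \cite{JLV}; we need one without log-concavity.

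\subsection{Outline}
Section~\ref{sec:method} shows that the Laplace transform defines a norm on fading laws, and that this norm is supported by Gaussian functions. Section~\ref{sec:results} derives \eqref{intro} and the outage exponent. Section~\ref{sec:limits} examines limiting cases. Three technical lemmas are proved in Appendices~\ref{app:test}--\ref{app:clt}, and Gaussian channels are treated in Appendix~\ref{app:gauss}.

\section{Methodology}\label{sec:method}

Fix $\rho,\kappa>0$ and put $F(H)=\det(I+tH^\dagger H)^{-s}$. Note that $st\to\kappa\rho$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. Positive constants $C,c$ do not depend on $N$.

\subsection{Mapping the Problem to a Norm}

Let $X$ and $Y$ be standard complex Gaussian matrices of sizes $N\times s$ and $M\times s$. Then
\begin{equation}\label{rep}
F(H)=\ex_X e^{-t|HX|^2}=\ex_Y e^{-t|Y^\dagger H|^2}.
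\end{equation}
The first integrand factorizes over the rows of $H$, and the second over its columns. For finite positive measures $\eta_{ij}$ and $\eta$ on $\CC$, define
\[
Z[\eta_{ij}]=\int F(H)\prod_{i,j}\eta_{ij}(dh_{ij}),\qquad \|\eta\|_N=Z[\eta]^{1/MN},
\]
where $Z[\eta]$ has every $\eta_{ij}$ equal to $\eta$.

\begin{lemma}[Chessboard Estimate]\label{lem:chess}
$Z[\eta_{ij}]\le\prod_{i,j}\|\eta_{ij}\|_N$. Moreover, $\|\cdot\|_N$ is homogeneous, monotone and subadditive, and
$\int e^{-st|h|^2}d\eta\le\|\eta\|_N\le\eta(\CC)$.
\end{lemma}
\begin{IEEEproof}
Use the first form of \eqref{rep} and H\"older's inequality in $X$. This bounds $Z[\eta_{ij}]$ by the geometric mean, over $i$, of the integrals in which every row carries the measures of row $i$. In each of these, the second form and H\"older's inequality in $Y$ do the same for the columns. This proves the estimate.

Expanding $Z[\eta+\eta']$ entry by entry now gives $Z[\eta+\eta']\le(\|\eta\|_N+\|\eta'\|_N)^{MN}$. The last bounds follow from $e^{-st|H|^2}\le F\le1$.
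\end{IEEEproof}

The matrix
\begin{equation}\label{herm}
\mathcal M(H)=\begin{pmatrix}I&\sqrt t\,H\\-\sqrt t\,H^\dagger&I\end{pmatrix}
\end{equation}
has determinant $e^{I_N}$, and $\|\mathcal M^{-1}\|_{\rm op}\le1$. Adding a rank-one matrix $D$ to $H$ changes $\mathcal M$ by a matrix of rank two and operator norm $\sqrt t|D|$. Hence
\begin{equation}\label{rank1}
F(H+D)\le(1+\sqrt t\,|D|)^{2s}F(H).
\end{equation}

Since convergence is not yet known, we fix a free ultrafilter on the integers and let $\|\eta\|$ be the limit of $\|\eta\|_N$ along it. The final formula will not depend on the ultrafilter, which proves convergence. By \eqref{rank1}, $\|\cdot\|$ is invariant under translations of $\CC$. It is also invariant under rotations, because $F(e^{i\varphi}H)=F(H)$.

\begin{definition}
A \emph{window} is a function $\psi(h)=Ae^{-\Theta(h-a)}$, with $A>0$, $a\in\CC$ and $\Theta$ a nonnegative quadratic form on $\RR^2$. The eigenvalues of $\Theta$ are its \emph{curvatures}.
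\end{definition}

\begin{theorem}[Supporting Window]\label{thm:window}
For every probability law $\nu$ there is a window $\psi$, with curvatures at most $\kappa\rho$, such that
\begin{equation}\label{support}
\int\psi\,d\nu=\|\nu\|,\qquad\int\psi\,d\eta\le\|\eta\|\quad\text{for every finite positive measure }\eta.
\end{equation}
\end{theorem}

Every norm has supporting linear functionals. The content of the theorem is that these can be chosen Gaussian.

\subsection{Solving the Cavity Problem}

Assume for now that $\nu$ is supported in $|h|\le R$, and let $\gP\propto F\,d\nu^{\otimes MN}$ be the tilted law of $H$. Denote the first column by $\mathbf h=(h_1,\dots,h_M)$ and the matrix of the other columns by $H'$. We observe
\[
\mathbf z=\varepsilon\mathbf h+\sqrt\varepsilon\,\mathbf w ,
\]
where $\mathbf w$ is standard Gaussian in $\RR^{2M}$ and $\varepsilon$ is uniform on $[\varepsilon_0,2\varepsilon_0]$. They are independent of each other and of $H$. Let $\mathcal F_i$ be the $\sigma$-field generated by $H'$, $\varepsilon$ and $(z_j)_{j\ne i}$. Write the conditional law of $h_1$ given $\mathcal F_1$ as $\phi\,d\nu$.

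The random function $\phi$ nearly supports the norm.

\begin{lemma}\label{lem:test}
Let $\chi_1,\dots,\chi_K:\CC\to[0,D]$ be measurable, and put $\lambda_l=\|\chi_l\nu\|_N/\|\nu\|_N$. Then
\[
\limsup_{N\to\infty}\ \ex_\gP\max_l\Big(\int\chi_l\phi\,d\nu-\lambda_l\Big)_+\le2DR\sqrt{\varepsilon_0}.
\]
\end{lemma}

This is proved in Appendix~\ref{app:test}. To find the shape of $\phi$, write
\[
H=\begin{pmatrix}h&u^\dagger\\ v&B\end{pmatrix},\qquad G=(I+tB^\dagger B)^{-1},\qquad\tilde G=(I+tBB^\dagger)^{-1},
\]
and set $p(u)=1+tu^\dagger Gu$, $q(v)=1+tv^\dagger\tilde Gv$ and $\xi=tu^\dagger GB^\dagger v$. Both $p$ and $q$ lie in $[1,C]$. The Schur complement of $\mathcal M(B)$ in $\mathcal M(H)$ has determinant $pq+t|h-\xi|^2$. Therefore
\begin{equation}\label{schur}
F(H)=F(B)\,p^{-s}q^{-s}\,W(h),\qquad W(h)=\Big(1+\frac{t|h-\xi|^2}{pq}\Big)^{-s}.
\end{equation}

Let $\gQ_B$ be the original law of $(u,v)$ reweighted by $p^{-s}q^{-s}$. Under $\gQ_B$, the vectors $u$ and $v$ are independent. Let $z=(z_j)_{j\ne1}$ be the observation of $v$. Then \eqref{schur} gives
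\begin{equation}\label{phi}
\phi=\frac{\Omega}{\int\Omega\,d\nu},\qquad\Omega(h)=\ex_{\gQ_B}[W(h)\mid u,z,\varepsilon].
\end{equation}
So we need the conditional law of $\xi$. The next lemma, proved in Appendix~\ref{app:good}, uses the fact that shifting all rows by the same vector costs almost nothing.

\begin{lemma}[Sub-Gaussian Rows and Columns]\label{lem:good}
There is a constant $C$ such that, with $\gP$-probability tending to one, $B$ is \emph{good} in the following sense: for all unit vectors $e,e'$,
\[
\ex_{\gQ_B}\exp\big(|e^\dagger G^{1/2}u|^2/C\big)\le N^C,\qquad
\ex_{\gQ_B}\exp\big(|e'^\dagger\tilde G^{1/2}v|^2/C\big)\le N^C .
\]
\end{lemma}

Such a bound is enough for a central limit theorem, proved in Appendix~\ref{app:clt}.

\begin{lemma}[Conditional Central Limit Theorem]\label{lem:clt}
Let $x,y$ be independent random vectors in $\RR^n$, with $|x|^2\le Kn$, $|y|\le K$ and $\ex\exp(n(e\cdot y)^2/K)\le n^K$ for all unit vectors $e$. Let $z=\varepsilon x+\sqrt\varepsilon\,w$, with independent $\varepsilon$ as above and standard Gaussian $w$. Write $\langle\cdot\rangle$ for expectation given $(y,z,\varepsilon)$, and put $\zeta=y\cdot(x-\langle x\rangle)$. Then for real $\lambda$,
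\[
\ex\Big|\langle e^{i\lambda\zeta}\rangle-e^{-\lambda^2\langle\zeta^2\rangle/2}\Big|\le Ce^{C\lambda^2}n^{-c},
\]
where $C,c$ depend only on $K$ and $\varepsilon_0$.
\end{lemma}

\begin{proposition}\label{prop:cavity}
For fixed $\varepsilon_0>0$ there are random windows $\hat\phi$, with curvatures at most $st$, such that $\sup_h|\phi-\hat\phi|\to0$ in $\gP$-probability.
\end{proposition}

\begin{IEEEproof}
Fix a good $B$ and work first under $\gQ_B$. The quadratic form $q(v)$ has an unbiased estimator, quadratic in $z$, with mean square error $O(1/N)$. Thus $\bar q=\ex[q\mid z,\varepsilon]$ satisfies $\ex|q-\bar q|\le CN^{-1/2}$. Put $\alpha=st/(p\bar q)\in[c,st]$. Then
\[
\sup_h\big|W(h)-e^{-\alpha|h-\xi|^2}\big|\le C/N+C|q-\bar q| .
\]
Define $\hat\Omega(h)$ by averaging $e^{-\alpha|h-\xi|^2}$ over the Gaussian law on $\RR^2$ with the conditional mean and covariance of $\xi$. This is a window with curvatures at most $\alpha$.

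Since $\|tBG^{1/2}\|_{\rm op}\le\sqrt t$, Lemma~\ref{lem:clt} applies in real coordinates to $x=v$ and $y=e^{i\varphi}tBGu$, for every $\varphi$. Writing $e^{-\alpha|h-\xi|^2}$ as a Fourier integral, we obtain
\begin{equation}\label{approx}
\ex_{\gQ_B}\sup_h|\Omega-\hat\Omega|\le\frac C{\sqrt N}+C\int_{\RR^2}e^{-c|\lambda|^2}\min\{1,e^{C|\lambda|^2}N^{-c}\}\,d\lambda\le CN^{-c'} .
\end{equation}

To return to $\gP$ we need a lower bound on $\bar\Omega_B=\int\ex_{\gQ_B}W\,d\nu$. We have $\xi=t(G^{1/2}u)^\dagger B^\dagger(\tilde G^{1/2}v)$. For good $B$, both vectors in parentheses have second moment matrices bounded by $C\log N$. So
\[
\ex_{\gQ_B}|\xi|^2\le Ct^2|B|^2\log^2N\le C\log^2N.
\]
Let $\ell$ be Lebesgue measure on the centered disc of radius $C'\log N$, with $C'$ large. Since $W\ge e^{-st|h-\xi|^2}$, we get $\int\ex_{\gQ_B}W\,d\ell\ge c$ for good $B$. Now apply Lemma~\ref{lem:chess} with $\ell$ at the corner entry and $\nu$ elsewhere:
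\[
c\,\ex_\gP\frac{\mathbf 1_{\rm good}}{\bar\Omega_B}\le\ex_\gP\frac{\int\ex_{\gQ_B}W\,d\ell}{\bar\Omega_B}\le\frac{\|\ell\|_N}{\|\nu\|_N}\le C\log^2N .
\]
Given $B$, the $\gP$-law of $(u,z,\varepsilon)$ has density $\int\Omega\,d\nu/\bar\Omega_B$ with respect to its $\gQ_B$-law. With $\hat\phi=\hat\Omega/\int\Omega\,d\nu$, \eqref{approx} therefore gives
$\ex_\gP[\mathbf 1_{\rm good}\sup_h|\phi-\hat\phi|]\le CN^{-c'}\log^2N\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:window}]
Suppose first that $\nu$ has compact support. Take compactly supported $\eta_1,\dots,\eta_K$ and $\delta>0$. Set $\nu'=\nu+\delta\sum_l\eta_l$ and $\chi_l=d\eta_l/d\nu'\le1/\delta$. By homogeneity, Lemma~\ref{lem:test} and Proposition~\ref{prop:cavity} apply to $\nu'$.

Choose $\varepsilon_0$ small and then $N$ large along the ultrafilter. Some realization of $\psi=\|\nu'\|_N\hat\phi$ then has curvatures at most $\kappa\rho+\delta$ and satisfies
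\[
\int\psi\,d\eta_l\le\|\eta_l\|+\delta\quad(l\le K),\qquad\int\psi\,d\nu'\ge\|\nu\|-\delta .
\]
It follows that $\int\psi\,d\nu\ge\|\nu\|-O(\delta)$.

Include among the $\eta_l$ the unit masses at the corners of a square whose interior contains the support of $\nu$. For small $\delta$, the quadratic polynomial $\log\psi$ has a bounded quadratic part, is bounded above at the corners, and is bounded below at some point of the support. Its coefficients thus lie in a compact set that does not depend on the other $\eta_l$.

By compactness, one limiting $\psi$ satisfies $\int\psi\,d\nu\ge\|\nu\|$, and $\int\psi\,d\eta\le\|\eta\|$ for all compactly supported $\eta$. Monotone convergence extends the latter to all $\eta$. Point masses give $\psi\le1$, so $\psi$ is a window, and \eqref{support} holds.

For general $\nu$, let $\psi_R\le1$ support the restriction of $\nu$ to $|h|\le R$. Subadditivity gives $\int\psi_R\,d\nu\ge\|\nu\|-\nu(|h|>R)$. Hence the maximum of $\psi_R$ on some fixed disc is bounded below, and a subsequence converges as $R\to\infty$. The limit satisfies \eqref{support} by dominated convergence.
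\end{IEEEproof}

\section{The Exponents of $\ex\,e^{-sI_N}$ and $\Pout(r)$}\label{sec:results}

\subsection{Evaluation for Gaussian Fading}

For $\sigma=(\sigma_1,\sigma_2)$, let $\gamma_\sigma$ be the centered Gaussian law with independent real and imaginary parts of variances $\sigma_1/2$ and $\sigma_2/2$. This is Hoyt fading \cite{KP}, which is Rayleigh fading when $\sigma_1=\sigma_2$. Put $g(\sigma)=\log\|\gamma_\sigma\|$ and
\[
\Phi(\kappa,\rho)=\inf_\mu\en[\mu]-\inf_\mu\Big\{\en[\mu]+\kappa\int\log(1+\rho x)\,d\mu\Big\}.
\]
The infima are over compactly supported probability measures on $[0,\infty)$. The second one is solved explicitly in \cite{KMMC}, where the multiplier is $k=-\kappa$.

\begin{proposition}\label{prop:gauss}
The limit \eqref{fdef} exists for $\gamma_\sigma$ when $\sigma_1>0$ and $\sigma_2\ge0$. The function $g$ is differentiable on $(0,\infty)^2$, the function $\Phi$ is $C^1$ on $(0,\infty)^2$, and
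\begin{equation}\label{gexp}
g(\sigma,\sigma)=\frac1\beta\Phi(\kappa,\sigma\rho),\qquad g(\sigma,0)=\frac1{2\beta}\Phi(2\kappa,\sigma\rho/2).
\end{equation}
\end{proposition}

Appendix~\ref{app:gauss} proves this and gives a variational formula for $g$ at the other values of $\sigma$.

\subsection{Evaluation of $f_\nu$: Complex Fading}

For $\theta=(\theta_1,\theta_2)\in[0,\infty)^2$ define
\[
L_\nu(\theta)=\sup_{a,\Theta}\log\int e^{-\Theta(h-a)}\,d\nu,\qquad
\Xi(\theta)=\sup_{\sigma\in(0,\infty)^2}\big\{-b(\sigma,\theta)-g(\sigma)\big\},
\]
where $\Theta$ ranges over forms with eigenvalues $\theta_1,\theta_2$, and $b(\sigma,\theta)=\frac12\sum_l\log(1+\sigma_l\theta_l)$.

\begin{theorem}\label{thm:main}
For every probability law $\nu$ on $\CC$, every $\beta\in[1,\infty)$ and all $\rho,\kappa>0$, the limit \eqref{fdef} exists and
\begin{equation}\label{main}
f_\nu(\kappa)=\max_{\theta\in[0,\kappa\rho]^2}\{L_\nu(\theta)-\Xi(\theta)\}.
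\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Let $Ae^{-\Theta(h-a)}$ support $\nu$, with curvatures $\theta$. Test \eqref{support} against $\gamma_\sigma$, translated to $a$ and rotated onto the axes of $\Theta$. This gives $\log A-b(\sigma,\theta)\le g(\sigma)$ for all $\sigma$. So $\log A\le-\Xi(\theta)$, and $\log\|\nu\|\le L_\nu(\theta)-\Xi(\theta)$.

\emph{Lower bound.} Take a window supporting $\gamma_\sigma$. Translating and rotating it preserve the inequality in \eqref{support}. Its integral against $\gamma_\sigma$ is largest in a centered position aligned with the coordinate axes, so we may assume it is in that position.

Let its curvatures be $\theta'$. Its amplitude is then $e^{g(\sigma)+b(\sigma,\theta')}$. Testing against other Gaussians shows that $g+b(\cdot,\theta')$ is minimized at $\sigma$. Testing against translates and rotations of $\nu$ gives a lower bound. Thus
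\begin{equation}\label{tangent}
\partial_lg(\sigma)=-\frac{\theta_l'}{2(1+\sigma_l\theta_l')},\qquad
\log\|\nu\|\ge L_\nu(\theta')+b(\sigma,\theta')+g(\sigma).
\end{equation}

Now fix $\theta\in(0,\infty)^2$, and let $\sigma$ minimize $g+b(\cdot,\theta)$ on $[\delta,1/\delta]^2$. We replace $\theta_l$ by $\theta_l'$ one coordinate at a time. By the first identity in \eqref{tangent}, there are two cases in which they differ.
\begin{itemize}
\item If $\theta_l'<\theta_l$, then $\sigma_l=\delta$. Since $L_\nu$ is nonincreasing, the replacement lowers $L_\nu+b$ by at most $\delta\theta_l/2$.
\item If $\theta_l'>\theta_l$, then $\sigma_l=1/\delta$. A wide Gaussian density is a mixture of translates of a narrow one, so $L_\nu+\frac12\log\theta_l$ is nondecreasing in $\theta_l$. The replacement lowers $L_\nu+b$ by at most $\delta/(2\theta_l)$.
\end{itemize}
Hence $\log\|\nu\|\ge L_\nu(\theta)+b(\sigma,\theta)+g(\sigma)-O(\delta)\ge L_\nu(\theta)-\Xi(\theta)-O(\delta)$. Let $\delta\to0$. A point $\theta$ with a zero coordinate is approached from above: $\Xi$ is nonincreasing, and $L_\nu$ converges by monotone convergence.

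The resulting value of $\|\nu\|$ is the same for every ultrafilter, so the limit exists.
\end{IEEEproof}

\begin{remark}
The theorem orders fading laws by a one-antenna criterion. If $L_\nu\le L_{\nu'}$, then $f_\nu\le f_{\nu'}$ for all $\beta$, $\rho$ and $\kappa$.
\end{remark}

\subsection{Evaluation of $f_\nu$: Real Fading}

\begin{corollary}\label{cor:real}
For every probability law $\nu$ on $\RR$, $f_\nu(\kappa)=\max_{0\le\theta\le\kappa\rho}\{L^\RR_\nu(\theta)-\Xi^\RR(\theta)\}$, where
\[
L^\RR_\nu(\theta)=\sup_{a\in\RR}\log\int e^{-\theta(h-a)^2}d\nu,\qquad
\Xi^\RR(\theta)=\sup_{\sigma>0}\Big\{-\frac12\log(1+\sigma\theta)-\frac1{2\beta}\Phi(2\kappa,\sigma\rho/2)\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
The restriction of a window to $\RR$ is a one-dimensional window with no larger curvature. Repeat the last proof with one coordinate, using the laws $\gamma_{(\sigma,0)}$ and \eqref{gexp}.
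\end{IEEEproof}

For equiprobable signs, $L^\RR_\nu(\theta)=\max_a\{\log\cosh(2\theta a)-\theta(1+a^2)\}$. This is the Curie--Weiss free energy. Its maximizer is $a=0$ exactly when $\theta\le1/2$.

\subsection{Evaluation of the Outage Probability}

The function $f_\nu$ is convex and nonincreasing. Define
\[
J(r)=\sup_{\kappa>0}\{-\beta f_\nu(\kappa)-\kappa r\}.
\]
Call $r$ \emph{regular} if $r=-\beta f_\nu'(\kappa)$ at some $\kappa>0$ where $f_\nu$ is differentiable.

\begin{theorem}\label{thm:out}
For every law $\nu$ and every $r>0$, $\limsup N^{-2}\log\Pout(r)\le-J(r)$. If $r$ is a limit of smaller regular rates, in particular if it is interior to an interval of regular rates, then
\[
\lim_{N\to\infty}\frac1{N^2}\log\Pout(r)=-J(r).
\]
\end{theorem}
\begin{IEEEproof}
The first claim is the Chernoff bound. Let $r'=-\beta f'_\nu(\kappa)<r$ be regular. Chernoff bounds under $\gP$, with parameters $\kappa\pm\delta$, show that $I_N/N\to r'$ in $\gP$-probability. Hence
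\[
\Pout(r)=Z[\nu]\;\ex_\gP\big[e^{sI_N}\mathbf 1_{I_N\le Nr}\big]\ge e^{N^2(\beta f_\nu(\kappa)+\kappa r'-o(1))}=e^{-N^2(J(r')+o(1))}.
\]
The function $J$ is convex and finite on $[r',\infty)$, so it is continuous at $r$. Let $r'\uparrow r$.
\end{IEEEproof}

\section{Analysis of Limiting Cases}\label{sec:limits}

\subsection{Nakagami Fading: The Centered Region}

Let $\nu$ have density proportional to $|h|^{2m-2}e^{-m|h|^2}$ with $m>1$, and put $\theta_0=m/(m-1)$. We claim that for $\kappa\rho<\theta_0$,
\begin{equation}\label{naka}
f_\nu(\kappa)=\min_{\sigma\ge1}\Big\{\frac1\beta\Phi(\kappa,\sigma\rho)+\log K_\sigma\Big\},\qquad K_\sigma=\sigma^m\Big(\frac{m-1}{m\sigma-1}\Big)^{m-1}.
\end{equation}

Indeed, $\int e^{-\theta_0|h-a|^2}d\nu$ is proportional to $e^{-mx}\sum_n(m)_nx^n/n!^2$, where $x=\theta_0|a|^2/m$. This is nonincreasing in $x$, because $(m+n)/(n+1)\le m$. By Anderson's inequality \cite{Anderson}, $a=0$ is therefore optimal for all curvatures below $\theta_0$.

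Next, $K_\sigma$ is the maximum of $(1+\sigma\theta)(1+\theta/m)^{-m}$, attained at $\theta=\theta_0(1-1/\sigma)$. Integrating along each ray gives $\int e^{-\Theta}d\nu\le K_\sigma\int e^{-\Theta}d\gamma_{(\sigma,\sigma)}$. Theorem~\ref{thm:main} then yields the upper bound in \eqref{naka}.

By \eqref{tangent}, the window of $\gamma_{(\sigma,\sigma)}$ has two equal curvatures in $[0,\kappa\rho]$, continuous in $\sigma$. They equal $\theta_0(1-1/\sigma)$ for some $\sigma\ge1$, and there \eqref{tangent} gives the matching lower bound.

By \eqref{naka}, the convex function $f_\nu$ is touched from above by a differentiable function at each $\kappa<\theta_0/\rho$. It is therefore differentiable there, and all the corresponding rates are regular.

\subsection{Limit $\kappa\to\infty$}

Let $\nu$ have a bounded continuous density with supremum $p_*$. The matrix beta integral gives, for $s>M+N$,
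\[
\int F\,dH=\Big(\frac\pi t\Big)^{MN}\prod_{j=1}^N\frac{\Gamma(s-M-j+1)}{\Gamma(s-j+1)}\le\Big(\frac{\pi}{t(s-M-N)}\Big)^{MN}.
\]
Together with Lemma~\ref{lem:chess} and translation invariance, this yields
\[
\sup_a\int e^{-\kappa\rho|h-a|^2}d\nu\le e^{f_\nu(\kappa)}\le\frac{\pi p_*}{\rho(\kappa-1-\beta)}.
\]
Both sides are asymptotic to $\pi p_*/(\kappa\rho)$. Testing \eqref{support} against Lebesgue measure on large discs also gives $\int\psi\,dh\le\pi/(\rho(\kappa-1-\beta))$. So the average of the fading density under the Gaussian law $\psi/\int\psi$ tends to $p_*$.

For Nakagami fading with $m>1$, the density peaks on a circle. A Gaussian law concentrated near a circle is concentrated near one of its points, so $|a|\to\sqrt{1-1/m}$. The supporting window thus breaks the circular symmetry of the fading. One may read its center as a line-of-sight component that appears in deep outage.

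\subsection{Large $\rho$: Fading with Atoms}

Let $\nu$ be real and bounded, with largest atom of mass $\alpha\in(0,1)$. Put $\kappa=\beta\log(1/\alpha)/\log\rho$ and let $\rho\to\infty$. For fixed $\sigma$, the minimizers in $\Phi(2\kappa,\sigma\rho/2)$ have bounded energy, so their limit points have no atom at zero. It follows that $\limsup g(\sigma,0)\le\log\alpha$. Letting $\sigma\to0$ gives $\liminf\Xi^\RR(T)\ge\log(1/\alpha)$ for every fixed $T$.

The functions $L_\nu^\RR\le0$ and $\Xi^\RR\ge0$ are nonincreasing, so $f_\nu\le\max\{-\Xi^\RR(T),L^\RR_\nu(T)\}$. Since $L_\nu^\RR(T)\to\log\alpha$ as $T\to\infty$, we get $\limsup f_\nu\le\log\alpha$.

If $H$ has rank at most $dN$, then $I_N\le dN\log(1+C\rho/d)$. The Chernoff bound now gives the upper bound in
\[
\mathbb P(\operatorname{rank}H\le dN)=\alpha^{(1-d)MN+o(N^2)},\qquad0<d<1.
\]
The lower bound comes from placing $N-\lfloor dN\rfloor+1$ columns at the atom. The formula therefore also captures the discrete mechanism mentioned in the Introduction.

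\section{Conclusion}

The Laplace exponent of a large i.i.d.\ MIMO channel is a maximum over Gaussian windows, for every fading law. The amplitude of each window is fixed by Gaussian channels. In this way the Coulomb gas of \cite{KMMC}, with its extension to Hoyt fading, determines exponents for channels whose eigenvalue density is unknown.

We have not determined the outage exponent at rates skipped by a jump of $f_\nu'$. Nor have we treated the upper tail, where \eqref{rep} is unavailable.

\appendices

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Fix $\delta>0$. Put $\omega_0=1$ and $\omega_l=(1+\delta\chi_l)/(1+\delta\lambda_l)$. Subadditivity gives $\|\omega_l\nu\|_N\le\|\nu\|_N$. For $\mathbf l\in\{0,\dots,K\}^M$ let $\omega_{\mathbf l}=\prod_i\omega_{l_i}(h_i)$.

Extend $\gP$ to pairs $(H,Y)$ using \eqref{rep}. Given $Y$, the columns of $H$ are i.i.d. By Lemma~\ref{lem:chess}, $T_{\mathbf l}=\ex[\omega_{\mathbf l}\mid Y]$ satisfies
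\[
\ex\,T_{\mathbf l}^N=Z[\omega_{l_i}\nu]/Z[\nu]\le1.
\]
Since $\ex[\omega_{\mathbf l}\mid H']=\ex[T_{\mathbf l}\mid H']$, it follows that
\[
\ex\max_{\mathbf l}\ex[\omega_{\mathbf l}\mid H']\le\ex\max_{\mathbf l}T_{\mathbf l}\le(K+1)^{M/N}\le C .
\]

Let $l_i$ maximize $\ex[\log\omega_l(h_i)\mid\mathcal F_i]$. Then $\mathbf l$ is a function of $(H',\mathbf z,\varepsilon)$. We use the Donsker--Varadhan inequality $\ex_P U\le D(P\|Q)+\log\ex_Qe^U$. Take $P$ to be the law of $\mathbf h$ given $(H',\mathbf z,\varepsilon)$, and $Q$ its law given $H'$. After averaging,
\[
\sum_i\ex\log\omega_{l_i}(h_i)\le I(\mathbf h;\mathbf z\mid H',\varepsilon)+C\le\varepsilon_0R^2M+C,
\]
where the last step is the Gaussian capacity bound.

All terms on the left are equal by symmetry. Also $\log\omega_0=0$, and $\log\omega_l\ge\delta(\chi_l-\lambda_l)-\delta^2D^2/2$ for $l\ge1$. Hence the expectation in the lemma is at most $\delta D^2/2+(\varepsilon_0R^2+C/M)/\delta$. Take $\delta=R\sqrt{\varepsilon_0}/D$.\hfill$\blacksquare$

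\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

We treat $u$. The proof for $v$ exchanges rows and columns. Let $\gP'$ be the tilted law of $M\times(N-1)$ matrices, with the same $t$ and $s$. Since $e^{-CN}\le F(H)/F(H')\le1$, the law of $H'$ under $\gP$ is at most $e^{CN}\gP'$.

Extend $\gP'$ to pairs $(H',X)$. For $b\in\CC^{N-1}$, let $S_b(X)$ be the average of $e^{-t|X^\dagger(u-b)|^2}$ over the original law of $u$. Shifting every row by the same vector is a rank-one perturbation. So \eqref{rank1} gives
\[
\ex_{\gP'}(S_b/S_0)^M\le e^{CN\log N}\qquad(|b|\le2N^2).
\]
Integrating out $X$ shows that
\[
T_b(B):=\ex_{\gQ_B}\Big(\frac{p(u)}{p(u-b)}\Big)^s=\ex_{\gP'}[S_b/S_0\mid B].
\]
Jensen's inequality now gives $\ex_{\gP'}T_b^M\le e^{CN\log N}$.

A grid of mesh $N^{-3}$ in the ball $|b|\le2N^2$ has at most $e^{CN\log N}$ points. By Markov's inequality and a union bound, $T_b\le N^{C'}$ at all grid points, except with $\gP'$-probability $e^{-N\log N}$. The exceptional set has vanishing $\gP$-probability. Fix $B$ outside it.

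Put $k=st$ and $\pi=G^{1/2}u/p(u)$. From $\log x\ge1-1/x$ and $p\ge1$,
\[
s\log\frac{p(u)}{p(u-b)}\ge2k\re\big(b^\dagger G^{1/2}\pi\big)-k\,b^\dagger Gb .
\]
Rounding $b$ to the grid changes the right side by $o(1)$, and $\|G^{-1/2}\|_{\rm op}\le C\sqrt N$. Therefore
\[
\ex_{\gQ_B}e^{2k\re(y^\dagger\pi)}\le N^Ce^{k|y|^2}
\]
for $|y|\le N$. For $|y|>N$ this holds because $|\pi|\le R\sqrt N$.

Take $y=\tau e$ and average over $\tau\sim\mathcal{CN}(0,1/(2k))$. The result is $\ex_{\gQ_B}e^{k|e^\dagger\pi|^2/2}\le2N^C$. Since $p\le C$, the lemma follows.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

The posterior law of $x$ is its prior law tilted by $e^{z\cdot x-\varepsilon|x|^2/2}$. Let $\Sigma(z)$ be its covariance, and let $\Lambda(\lambda)=\log\langle e^{\lambda\zeta}\rangle$. Then
\[
\Lambda''(\lambda)=y^T\Sigma(z+\lambda y)\,y .
\]
We show that this hardly depends on $\lambda$. Below, $C_\lambda$ denotes a bound of the form $Ce^{C|\lambda|^2}$.

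The identity $\frac d{d\varepsilon}\ex\tr\Sigma=-\ex|\Sigma|^2$ for the Gaussian channel \cite{Eldan,EM}, averaged over $\varepsilon$, gives
\begin{equation}\label{hs}
\ex|\Sigma(z)|^2\le Kn/\varepsilon_0 .
\end{equation}
Also $\zeta=-(y\cdot w-\langle y\cdot w\rangle)/\sqrt\varepsilon$, so $\ex\,e^{\lambda\zeta}\le C_\lambda$ for real $\lambda$.

\emph{Step 1: replacing $yy^T$.} Let $y'=y+n^{-3/8}w'$ with independent standard Gaussian $w'$, and let $\Gamma=\ex[yy^T\mid y']$. Then $I(y;y')\le Cn^{3/4}$. The Donsker--Varadhan inequality and the hypothesis on $y$ give
$n\|\Gamma\|_{\rm op}/K\le D(P_{y|y'}\|P_y)+K\log n$. Thus
\begin{equation}\label{gam}
\ex\|\Gamma\|_{\rm op}\le Cn^{-1/4},\qquad\tr\Gamma\le K^2,\qquad\|\ex\Gamma\|_{\rm op}\le Cn^{-1}\log n .
\end{equation}

Put $\Psi(z)=\tr(\Gamma\Sigma(z))$. Given $(y',z,\varepsilon)$, this is the best mean square estimator of $y^T\Sigma y$. Comparing it with the estimator $y'^T\Sigma y'-n^{-3/4}\tr\Sigma$ gives
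\[
\ex(y^T\Sigma y-\Psi)^2\le4n^{-3/4}\ex|\Sigma y|^2+2n^{-3/2}\ex|\Sigma|^2\le Cn^{-1/2}.
\]
Here we used \eqref{hs}, \eqref{gam} and the independence of $y$ and $\Sigma$.

Given $(x,y,y',\varepsilon)$, the law of $z+\lambda y$ has a density relative to the law of $z$, with second moment $e^{\lambda^2|y|^2/\varepsilon}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{step1}
\ex|\Lambda''(\lambda)-\Psi(z+\lambda y)|\le C_\lambda n^{-1/4}.
\end{equation}

\emph{Step 2: stability of $\Psi$.} Let $\langle\cdot\rangle$ also condition on $y'$, which does not change the posterior of $x$. Put $U=\Gamma^{1/2}w$ and $\ell=e^{\lambda\zeta}/\langle e^{\lambda\zeta}\rangle\le e^{\lambda\zeta}$. Then
\[
\varepsilon\Psi(z+\lambda y)=\langle\ell|U|^2\rangle-|\langle\ell U\rangle|^2 .
\]
For the first term, $\ex(|U|^2-\tr\Gamma)^2=2\ex|\Gamma|^2\le Cn^{-1/4}$. So this term is within $C_\lambda n^{-1/8}$ of $\tr\Gamma$ in $L^1$.

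For the second term, the posterior covariance of $U$ is $S=\varepsilon\Gamma^{1/2}\Sigma\Gamma^{1/2}$. It satisfies $\|S\|_{\rm op}^2\le C\|\Gamma\|_{\rm op}\tr(\Gamma\Sigma^2)$. By \eqref{hs} and \eqref{gam}, $\ex\tr(\Gamma\Sigma^2)\le C\log n$, so $\ex\|S\|_{\rm op}\le Cn^{-1/10}$. Moreover
\[
|\langle\ell U\rangle-\langle U\rangle|\le\|S\|_{\rm op}^{1/2}\langle\ell^2\rangle^{1/2},
\]
and each fixed moment of $\ell$ and $|U|$ is at most $C_\lambda$. H\"older's inequality gives $\ex|\Psi(z+\lambda y)-\Psi(z)|\le C_\lambda n^{-1/20}$.

Combine this with \eqref{step1} and integrate twice. With $V=\langle\zeta^2\rangle$, we obtain
\begin{equation}\label{real}
\ex|\Lambda(\lambda)-V\lambda^2/2|\le C_\lambda n^{-1/20}\qquad(\lambda\in\RR).
\end{equation}

\emph{Step 3: imaginary arguments.} Since $\varepsilon\Psi(z)\le\langle|U|^2\rangle$, the estimates above show that the event $\mathcal A=\{V\le K^2/\varepsilon_0+1\}$ has probability $1-O(n^{-c})$. Consider the entire function
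\[
D(\lambda)=\mathbf 1_{\mathcal A}\big(\langle e^{\lambda\zeta}\rangle-e^{V\lambda^2/2}\big).
\]
On all of $\CC$ we have $\ex|D|\le C_\lambda$. On $\RR$ we have $\ex|D|\le C_\lambda n^{-c}$, by \eqref{real}, the bound $|e^a-e^b|\le(e^a+e^b)|a-b|^{1/2}$ and the Cauchy--Schwarz inequality.

The function $\log\ex|D|$ is subharmonic. Apply the two-constants theorem on the half-disc of radius $2|\lambda|$ containing $i\lambda$. The harmonic measure of its diameter, seen from $i\lambda$, is an absolute constant. Hence $\ex|D(i\lambda)|\le C_\lambda n^{-c'}$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

By \eqref{rep}, $F$ is a mixture of even log-concave functions. The Gaussian correlation inequality \cite{Royen} therefore shows that tilting a centered Gaussian law by $F$ cannot decrease the probability of a symmetric convex set. So we may restrict all Gaussian matrices below to operator norm at most $K\sqrt N$, for a large constant $K$, without changing any exponent. Their spectral measures then lie in a compact convex set.

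\emph{Rayleigh and real fading.} The Laplace principle for Wishart eigenvalues \cite{HP} has energy $\en$ in the complex case and $\en/2$ in the real case. This gives \eqref{gexp}. The functional $\cS$ is lower semicontinuous and strictly convex where finite, so the minimizer is unique. By the envelope theorem, $\Phi$ is $C^1$.

\emph{The case $\sigma_1>\sigma_2>0$.} After rescaling, the fading density is proportional to $e^{-\lambda|h|^2+(\re h)^2}$ and the signal to noise ratio is $\rho'$, where
\[
\lambda=\frac{\sigma_1}{\sigma_1-\sigma_2},\qquad\rho'=\frac{\rho\sigma_1\sigma_2}{\sigma_1-\sigma_2}.
\]
Write $e^{|\re H|^2}\propto\int e^{-|A|^2+2\re\tr(A^TH)}dA$, where $A$ is real. Let $\mu,\mu'$ be the spectral measures of $H^\dagger H/N$ and $A^TA/N$.

We use the following result of Guionnet and Huang \cite{GH}. Suppose that the supports stay bounded and the spectral measures converge to limits $\mu,\mu'$ with finite $\cS$. Then, for independent Haar unitary $U,V$,
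\[
\frac1{N^2}\log\ex_{U,V}\,e^{2\re\tr(A^TUHV)}\to\mathcal I(\mu,\mu')=\tfrac12\cS[\mu]+\tfrac12\cS[\mu']-\mathcal K(\mu,\mu').
\]
Up to affine terms, $\mathcal K$ is the infimum of
\[
\int_0^1\!\!\int\Big(\frac{j^2}{\varrho}+\frac{\pi^2}3\varrho^3+\frac{(\beta-1)^2}{4x^2}\varrho\Big)dx\,d\tau
\]
over solutions of $\partial_\tau\varrho+\partial_xj=0$ joining the two symmetrized singular value laws. In particular, $\mathcal K$ is jointly convex. Convexity of such actions was used for uniqueness in \cite{Guionnet}.

The normalized logarithms above are uniformly Lipschitz in the quadratic Wasserstein distance between singular value laws. So $\mathcal I$ extends continuously to our compact set, and the convergence is uniform. The Laplace principle gives $\beta g(\sigma)=T(0)-T(\kappa)$, where
\[
T(\kappa)=\min_{\mu,\mu'}\Big\{\cS[\mu]+\tfrac12\cS[\mu']-\mathcal I(\mu,\mu')+\int x\,d\mu'+\int\big(\lambda x+\kappa\log(1+\rho'x)\big)d\mu\Big\}.
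\]
Where it is finite, this functional equals $\frac12\cS[\mu]+\mathcal K$ plus affine terms. Hence all minimizers have the same $\mu$. The parameters $\lambda,\rho'$ enter only through an integral against $\mu$, so the envelope theorem shows that $g$ is differentiable. The case $\sigma_1<\sigma_2$ is symmetric.

\emph{The diagonal.} Let $\sigma_{1,2}=\sigma(1\pm\vartheta)$, $Q=tXX^\dagger$ and $P=\sigma Q(I+\sigma Q)^{-1}$. Gaussian integration over one row gives
\[
\ex_u\,e^{-u^\dagger Qu}=\det(I+\sigma Q)^{-1}\det(I-\vartheta^2P\bar P)^{-1/2}.
\]
The eigenvalues of $P\bar P$ lie in $[0,1]$. By \eqref{rep},
\[
0\le g(\sigma_1,\sigma_2)-g(\sigma,\sigma)\le-\tfrac12\log(1-\vartheta^2).
\]
Since $g(\sigma,\sigma)$ is differentiable in $\sigma$, the function $g$ is differentiable at diagonal points as well.\hfill$\blacksquare$

\end{document}
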